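# Microscopic Reversibility Induces H-Duality in Optimization and Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

H-duality pairs a first-order method that reduces function values with a time-reversed method that reduces the gradient norm. It is known mainly as a correspondence between convergence proofs. We derive it from a correspondence between trajectories. Every method of *positive type*, a class containing gradient descent, Nesterov's method and OGM, carries a natural noise model, and a noisy run read backward is a noisy run of the H-dual. Hence the noise-robust function-value rate of a method equals the noise-robust gradient rate of its H-dual on each individual function. For methods with the standard Lyapunov proof, this robustness comes at no loss in the rate.

In continuous time, the same noise turns an H-kernel into a sampler for $\pi\propto e^{-f}$, and the H-dual becomes the adjoint sampler. We prove that the standard Lyapunov certificates of friction ODEs transfer to these samplers with unchanged constants. This yields a sampling counterpart of OGM-G: for convex $f$, kinetic Langevin dynamics with friction $3/(T-t)$ reaches Fisher information at most $8\,\mathrm{KL}(\mu\,|\,\pi)/T^2$ from the initial law $\mu$. The constant is sharp and depends on neither the dimension nor the smoothness constant.

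## 1 Introduction

Nesterov's fast gradient method (FGM) [2] and the optimized gradient method (OGM) [3] reduce function values at the optimal order. OGM-G [4] does the same for the gradient norm, using the coefficients of OGM in reverse order. Kim, Ozdaglar, Park and Ryu [1] made this symmetry a theorem, called H-duality. A Lyapunov proof of a prescribed form for the step matrix $H$ exists exactly when a dual proof exists for its anti-transpose $H^A$. In continuous time, the operation reverses the time dependence of the friction.

Their argument is a congruence between two quadratic forms. It does not relate what the two methods do on a given function, and for worst-case rates the correspondence can fail [8]. This leaves two questions. Is there an exact law behind H-duality? And, as [1] asks in closing, which other algorithms have duals?

**Contribution.** We answer both questions with one principle, the reversibility of a system in contact with a heat bath.

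- For noise-robust rates, H-duality is an exact equivalence on every single function, with no assumption on the form of the proof (Theorem 1). For methods of positive type, the certificates of [1] prove the robust rate with no loss (Theorem 2). The function-value rate and the dual gradient rate are then the two extreme cases of one inequality.
- Every H-kernel of positive type defines a sampler, and the same duality holds for samplers, even for nonconvex $f$ (Theorem 3). For friction kernels, a certificate for the ODE gives a Harnack-type inequality for the sampler with the same constant (Theorem 4).
- Time-reversed friction accelerates convergence in Fisher information from $1/T$ to $1/T^2$ (Theorem 5).

### 1.1 Preliminaries and notation

We normalize the smoothness constant to $1$ in discrete time. A differentiable $f\colon\mathbb R^d\to\mathbb R$ is $1$-smooth convex if, for all $x,y$,
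$$[\![x,y]\!]:=f(y)-f(x)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2\le0 .$$
Write $x^+=x-\nabla f(x)$ and $f_\star=\inf f$, and let $x_\star$ be a minimizer when one exists. The function $f^*-\frac12\|\cdot\|^2$ is closed and convex, and we call its conjugate $\varphi$. Then $f$ is the Moreau envelope of $\varphi$:
$$f(z)=\varphi(z^+)+\tfrac12\|z-z^+\|^2,\qquad g=\nabla f(x)\iff g\in\partial\varphi(x-g).$$

The fixed-step first-order method (FSFOM) with $H=\{h_{k,i}\}_{0\le i<k\le N}$ is
$$x_k=x_{k-1}-\sum_{i<k}h_{k,i}\nabla f(x_i),\qquad k=1,\dots,N.$$
Its H-dual has $h^A_{k,i}=h_{N-i,N-k}$. For weights $0=u_{-1}\le u_0\le\dots\le u_N$, the certificate of [1] is
$$u_N(f(x_N)-f_\star)\le\tfrac12\|x_0-x_\star\|^2+\sum_{i=0}^{N-1}u_i[\![x_i,x_{i+1}]\!]+\sum_{i=0}^N(u_i-u_{i-1})[\![x_\star,x_i]\!].\tag{C1}$$
The function values cancel, and (C1) is required when $x_0,x_\star$ and the gradients at $x_0,\dots,x_N$ are arbitrary vectors.

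In continuous time, the method with kernel $H$ is $\dot X(t)=-\int_0^tH(t,s)\nabla f(X(s))\,ds$, and $H^A(t,s)=H(T-s,T-t)$. For nondecreasing $u$ with $u(0)=0$, the certificate of [1] becomes, after applying the chain rule,
$$\int_0^T\langle g,(uq)'\rangle\,dt\le\tfrac12\|q(0)\|^2\quad\text{whenever $g$ is continuous and }q'(t)=-\int_0^tH(t,s)g(s)\,ds.\tag{C3}$$

For sampling, $\nabla f$ is Lipschitz with an arbitrary constant and $\pi=e^{-f}$ is a probability density. Let $\mathcal P_2$ be the laws with finite second moment and $W_2$ the Wasserstein distance. The relative Fisher information is
$$\mathrm{FI}(\rho\,|\,\pi)=\sup_{\zeta\in C_c^\infty(\mathbb R^d;\mathbb R^d)}\int\big(2\langle\nabla f,\zeta\rangle-2\operatorname{div}\zeta-\|\zeta\|^2\big)\,d\rho .$$
When finite, it equals $\int\|\nabla\log(\rho/\pi)\|^2d\rho$. We study two pairs of problems.

- **(P1)** Reduce $f-f_\star$, given the initial distance to $x_\star$. **(P2)** Reduce $\|\nabla f\|^2$, given the initial value of $f-f_\star$.
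- **(S1)** Reduce $\mathrm{KL}(\cdot\,|\,\pi)$, given the initial $W_2$ distance to $\pi$. **(S2)** Reduce $\mathrm{FI}(\cdot\,|\,\pi)$, given the initial value of $\mathrm{KL}(\cdot\,|\,\pi)$.

### 1.2 Prior works

H-duality has been extended to mirror descent [6] and to fixed-point problems [7]. Shu and Wang [8] give the most general account we know. They transform arbitrary invertible certificates, subject to sign conditions, and they treat methods whose worst case has extremal curvature. Vernimmen et al. [9] describe the H-dual as the transposed linear recurrence run backward. The ODEs with friction $3/t$ and $3/(T-t)$ are analyzed in [10] and [11].

The physical ideas we use are classical: the quadratic action of a fluctuation [12], the fluctuation–dissipation relation [13], Hamiltonian heat baths [14], and the comparison of a path with its reversal [15]. Measuring gradient errors by $\varepsilon$-subgradients is standard for inexact proximal methods [16].

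For kinetic Langevin dynamics, Cao, Lu and Wang [17] proved acceleration in $L^2$, and Lu [18] proved it in entropy. Li and Lu obtained hypercontractivity under a log-Sobolev inequality [19] and a kinetic evolution variational inequality [20]. Borkowski and Nüsken [21] obtained the rate $2W_2^2/t^2$ for (S1), up to an initial entropy term.

Our proof of Theorem 4 uses two ideas from this line of work: Lu's bound on the second derivative of $W_2^2$, and the forward–backward interpolation of [19]. Harnack inequalities of the relevant form go back to Wang [22]. Their pointwise kinetic versions [23] require high friction over long times. Fisher information as a stationarity measure for sampling is developed in [24]. We know of no earlier accelerated bound for (S2).

## 2 Exact H-duality

### 2.1 Symmetry between noisy runs

Extend $H$ to a lower triangular matrix $\hat H$ indexed by $0,\dots,N$:
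$$\hat H_{k,i}=h_{k,i}-\delta_{i,k-1}\ \ (i<k),\qquad \operatorname{diag}\hat H=(\tfrac12,1,\dots,1,\tfrac12).$$
Such matrices act on tuples $g=(g_0,\dots,g_N)$ of vectors. We say that $H$ is of **positive type** if $C:=\hat H+\hat H^\intercal\succeq0$. This property is shared by $H$ and $H^A$. Along an exact run with gradients $g$,
$$f(x_N)-f(x_0)=\sum_{k=1}^N[\![x_{k-1},x_k]\!]-\langle g,\hat Hg\rangle ,$$
so positive type says that the consecutive inequalities, with equal weights, prove $f(x_N)\le f(x_0)$.

A **noisy run** of $H$ from $x$ to $x'$ uses arbitrary vectors $g_k$ in place of gradients, and arbitrary displacements $\xi_k$:
$$x_0=x+\xi_0,\qquad x_k=x_{k-1}-\sum_{i<k}h_{k,i}g_i+\xi_k,\qquad x'=x_N .$$
The gradient errors are measured by Fenchel–Young gaps:
$$\varepsilon_k=\varphi(x_k-g_k)+\varphi^*(g_k)-\langle g_k,x_k-g_k\rangle\ \ (k<N),\qquad \varepsilon_N=f(x_N)+f^*(g_N)-\langle g_N,x_N\rangle .$$
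Each gap is nonnegative and vanishes exactly when $g_k=\nabla f(x_k)$. The **cost** of the run is
$$\tfrac12\langle\eta,C\eta\rangle+\sum_{k=0}^N\varepsilon_k\qquad\text{if }\xi=C\eta,$$
and it is $+\infty$ if $\xi$ is outside the range of $C$. The first term is the action of Gaussian noise with covariance $C$. Let $c_H(x,x')$ be the infimum of the cost over runs from $x$ to $x'$. An exact run has cost zero.

We will see that an exact run of OGM-G from $y_0$ to $y_N$, read backward, is a noisy run of OGM of cost exactly $f(y_0)-f(y_N)$. The initial gap in (P2) is therefore a noise budget for the primal method.

### 2.2 Exact H-duality theorem

We state the two robust rates for a function $F\colon\mathcal X\to\mathbb R$ on a metric space $(\mathcal X,D)$ and a cost $c\colon\mathcal X^2\to[0,\infty]$. Fix $\tau>0$. Each condition is required for all points and all $\kappa>0$:
$$F(x')-F(z)\le(1+\kappa)\,c(x,x')+\big(1+\tfrac1\kappa\big)\tfrac\tau2D(x,z)^2,\tag{R1}$$
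$$F(y')-F(z)\le\kappa\big(F(y)-F(y')\big)+(1+\kappa)\,c(y,y')+\big(1+\tfrac1\kappa\big)\tfrac\tau2D(y',z)^2.\tag{R2}$$
Condition (R1) bounds the output value by the initial distance and the noise. Condition (R2) bounds the gain of a proximal step from the output, a measure of stationarity, by the decrease of $F$ and the noise.

**Lemma 1.** *Suppose $F(x)+c(x,y)=F(y)+c'(y,x)$ for all $x,y$. Then (R1) holds for $c$ if and only if (R2) holds for $c'$. In that case:*

1. *if $c(x,x')=0$, then $F(x')\le F(z)+\frac\tau2D(x,z)^2$;*
2. *if $c'(y,y')=0$, then $\Delta:=F(y)-F(y')\ge0$ and $F(y')-F(z)\le\sqrt{2\tau\Delta}\,D(y',z)+\frac\tau2D(y',z)^2$.*

*Proof.* Put $(x,x')=(y',y)$ in (R1) and substitute $c(y',y)=c'(y,y')+F(y)-F(y')$. The result is (R2). For item 1, let $\kappa\to\infty$. For item 2, note that $\Delta=c(y',y)$ and minimize over $\kappa$. ∎

In this section, $F=f$ and $D$ is the Euclidean distance.

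**Theorem 1.** *Let $H$ be of positive type and let $f$ be $1$-smooth convex. Then*
$$f(x)+c_H(x,y)=f(y)+c_{H^A}(y,x)\qquad\text{for all }x,y.$$
*Consequently, for every $\tau>0$,*
$$[\text{(R1) holds for $H$ on $f$}]\iff[\text{(R2) holds for $H^A$ on $f$}].$$

### 2.3 Proof outline of Theorem 1

Each $g_k$ connects two consecutive points of the sequence $x_k-g_k$, suitably completed at both ends. The forward run charges $g_k$ as a subgradient at the later point, and the reversed run charges it at the earlier point. The two Gaussian actions differ by the work done along the path. The two sums of gaps differ by $f(y)-f(x)$ minus that work. Appendix A gives the full proof.

### 2.4 Verifying conditions for the exact H-duality theorem

A robust rate could a priori be much worse than the noiseless rate. For the certificates of [1], it is the same.

**Theorem 2.** *Let $H$ be of positive type and satisfy (C1) with $u_N>1$. Then (R1) holds with $\tau=1/(u_N-1)$ on every $1$-smooth convex function.*

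The proof, in Appendix A, replaces the weights $u_k$ by
$$\lambda_k=\frac{u_k}{u_k+M},\qquad M=\kappa u_N .$$
As $M\to\infty$ we have $M\lambda_k\to u_k$. As $M\to0$ we have $(1-\lambda_k)/M\to1/u_k$. The primal weights of [1] and their reciprocals, the dual weights, are thus the two ends of one family.

**Example 1.** Consider $x_{k+1}=x_k^++\beta_k(x_k^+-x_{k-1}^+)+\gamma_k(x_k^+-x_k)$ with $x_{-1}^+=x_0$. This method is of positive type if $|\beta_0+\gamma_0|\le1$ and $\beta_k^2+\gamma_k^2\le1$ for all $k$. This covers FGM and gradient descent with step size in $[0,2]$.

**Example 2.** OGM has $\beta_k=(\theta_k-1)/\theta_{k+1}$ and $\gamma_k=\theta_k/\theta_{k+1}$. Here $\theta_0=1$, $\theta_{k+1}^2-\theta_{k+1}=\theta_k^2$ for $k<N-1$, and $\theta_N^2-\theta_N=2\theta_{N-1}^2$. It is of positive type, and it satisfies (C1) with $u_N=\theta_N^2$ [1].

Appendix A verifies positivity in both examples.

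### 2.5 Applications of the exact H-duality theorem

**Corollary 1.** *If (R1) holds for $H$ on $f$, then exact runs $\{x_k\}$ of $H$ and $\{y_k\}$ of $H^A$ satisfy*
$$f(x_N)-f_\star\le\frac{\tau}{1+\tau}\cdot\frac{\|x_0-x_\star\|^2}2,\qquad \frac12\|\nabla f(y_N)\|^2\le\frac\tau{1+\tau}\,(f(y_0)-f_\star).$$

*Proof.* Apply Lemma 1(1) with $z=(x_\star+\tau x_0)/(1+\tau)$, and use $f(z)-f_\star\le\frac12\|z-x_\star\|^2$. Letting $z\to y_N$ in Lemma 1(2) gives $\frac12\|\nabla f(y_N)\|^2\le\tau(f(y_0)-f(y_N))$. Now use $f(y_N)\ge f_\star+\frac12\|\nabla f(y_N)\|^2$. ∎

With Theorem 2, the common factor is $1/u_N$, exactly as in [1]. In particular, the rates of OGM and OGM-G both follow from the single inequality
$$f(x')-f(z)\le\Big(\sqrt{c_{\rm OGM}(x,x')}+\frac{\|x-z\|}{\sqrt{2(\theta_N^2-1)}}\Big)^2 .$$

## 3 H-duality at positive temperature

Call a kernel of **positive type** if it is bounded and continuous on $\{0<s\le t<T\}$ and its symmetric extension is positive semidefinite. Let $\xi$ be the centered Gaussian process with $\mathbb E\,\xi(t)\xi(s)^\intercal=H(t,s)I_d$ for $s\le t$, independent of $X(0)$. The **sampler with kernel $H$** is
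$$\dot X(t)=-\int_0^tH(t,s)\nabla f(X(s))\,ds+\xi(t).\tag{1}$$
It has a unique solution on $[0,T]$ by Picard iteration. Let $P_H(x,\cdot)$ be the law of $X(T)$ given $X(0)=x$.

For a **friction kernel** $H(t,s)=\exp(-\int_s^t\gamma)$ with $\gamma\ge0$, the noise $\xi$ is an Ornstein–Uhlenbeck process of unit variance. Then (1) is kinetic Langevin dynamics with standard Gaussian initial velocity:
$$dX=V\,dt,\qquad dV=-\gamma(t)V\,dt-\nabla f(X)\,dt+\sqrt{2\gamma(t)}\,dB .$$
The H-dual has friction $\gamma(T-t)$. Equation (1) remains meaningful when $\gamma$ blows up at an endpoint.

### 3.1 H-duality theorem for samplers

From now on, $F=\mathrm{KL}(\cdot\,|\,\pi)$, $\mathcal X=\{\mu\in\mathcal P_2:F(\mu)<\infty\}$ and $D=W_2$. The cost of steering the sampler from $\mu$ to $\mu'$ is
$$c_H(\mu,\mu')=\inf\{\mathrm{KL}(\Lambda\,|\,\mu\otimes P_H):\Lambda\text{ is a coupling of }\mu\text{ and }\mu'\}.$$
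In particular, $c_H(\mu,\mu P_H)=0$.

**Theorem 3.** *Let $H$ be of positive type, and let $f$ be possibly nonconvex. If $X(0)\sim\pi$, then $t\mapsto X(T-t)$ has the law of the sampler with kernel $H^A$ started from $\pi$. Thus $P_H$ preserves $\pi$, and $P_{H^A}$ is its adjoint in $L^2(\pi)$. For every $\tau>0$,*
$$[\text{(R1) holds for $H$ on $\pi$}]\iff[\text{(R2) holds for $H^A$ on $\pi$}].$$
*When these conditions hold, every $\mu\in\mathcal X$ satisfies*
$$F(\mu P_H)\le\inf_{\nu\in\mathcal X}\Big\{F(\nu)+\frac\tau2W_2^2(\mu,\nu)\Big\},\qquad \frac12\mathrm{FI}(\mu P_{H^A}\,|\,\pi)\le\tau\big(F(\mu)-F(\mu P_{H^A})\big).$$

The proof is in Appendix B.

### 3.2 Verifying conditions for samplers

Condition (C3) concerns a deterministic ODE. The next theorem shows that it also controls the sampler.

**Theorem 4.** *Let $f$ be convex, and let $H$ be a friction kernel satisfying (C3) with weight $u$. Assume that $t\gamma(t)$ and $u(t)/t^2$ are smooth on $[0,T]$, the latter being positive. Then*
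$$\int\log P_Hh\,d\mu\le\log\|h\|_{L^{1+\kappa}(\pi)}+\frac{F(\nu)}{1+\kappa}+\frac{W_2^2(\mu,\nu)}{2\kappa\,u(T)}\tag{2}$$
*for all $\mu\in\mathcal P_2$, $\nu\in\mathcal X$, $\kappa>0$ and bounded measurable $h$ with $\inf h>0$. Consequently, (R1) holds with $\tau=1/u(T)$.*

Inequality (2) is an averaged form of Wang's Harnack inequality. The proof, in Appendix C, uses the weights $u/(u+M)$ again. It reduces (2) to (C3) applied to one scalar curve, a rescaled Wasserstein distance.

**Example 3.** The friction $\gamma(t)=a/t$ with $a\ge3$ satisfies (C3) with $u(t)=t^2/(2(a-1))$ [1, Section 3.2]. For $a=3$ we get $\tau=4/T^2$.

## 4 New sampler efficiently reducing Fisher information

The H-dual of the case $a=3$ is
$$dY=V\,dt,\qquad dV=-\frac{3}{T-t}V\,dt-\nabla f(Y)\,dt+\sqrt{\frac6{T-t}}\,dB,\tag{Langevin-G}$$
with $V(0)\sim\mathcal N(0,I)$ independent of $Y(0)$.

**Theorem 5.** *Let $f$ be convex and let $Y(0)\sim\mu\in\mathcal X$. The law $\rho$ of $Y(T)$ satisfies*
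$$\mathrm{FI}(\rho\,|\,\pi)\le\frac8{T^2}\big(\mathrm{KL}(\mu\,|\,\pi)-\mathrm{KL}(\rho\,|\,\pi)\big).$$
*The constant $8$ cannot be lowered, even for $d=1$. No sampler (1) with $H(t,t)\le1$ guarantees $\mathrm{FI}\le K\,\mathrm{KL}(\mu\,|\,\pi)/T^2$ on all convex $f$ with $K<2$.*

The normalization $H(t,t)\le1$ bounds the variance of the thermal velocity and excludes speeding up time. For comparison, the classical bound for overdamped Langevin dynamics is $\mathrm{KL}(\mu\,|\,\pi)/T$. Constant friction admits no bound that is uniform over convex $f$. Appendix D proves this last claim, Theorem 5, and the following corollary.

**Corollary 2.** *Let $f$ be convex.*

1. *Start from any $\mu\in\mathcal P_2$. Run friction $3/t$ for time $T/2$, redraw the velocity, and run (Langevin-G) with horizon $T/2$. The output has $\mathrm{FI}\le256\,W_2^2(\mu,\pi)/T^4$.*
2. *With friction $3/t$, the Rényi divergence of every order $p>1$ satisfies*
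$$\mathsf R_p(\delta_xP_H\,|\,\pi)\le\frac{2p}{T^2}\int\|x-z\|^2\,d\pi(z).$$

Neither statement needs a warm start or an isoperimetric inequality.

## 5 Conclusion

For methods of positive type, the H-dual is the time reversal of a method subject to noise matched to its dissipation. This explains the anti-transpose, the reciprocal weights, and the role of the initial function gap in (P2). It also gives samplers their own H-duals and shows that they inherit the rates of the underlying friction ODEs. A natural next question is whether Theorem 4 extends to kernels with general memory.

## References

[1] J. Kim, A. Ozdaglar, C. Park, E. K. Ryu. Time-reversed dissipation induces duality between minimizing gradient norm and function value. NeurIPS, 2023.

[2] Y. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. Dokl. Akad. Nauk SSSR, 1983.

[3] D. Kim, J. A. Fessler. Optimized first-order methods for smooth convex minimization. Math. Program., 2016.

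[4] D. Kim, J. A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. J. Optim. Theory Appl., 2021.

[5] C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

[6] J. Kim, C. Park, A. Ozdaglar, J. Diakonikolas, E. K. Ryu. Mirror duality in convex optimization. arXiv:2311.17296.

[7] T. Yoon, J. Kim, J. J. Suh, E. K. Ryu. Optimal acceleration for minimax and fixed-point problems is not unique. ICML, 2024.

[8] K. Shu, A. L. Wang. A unified theory of H-duality in first-order methods. arXiv:2609.03281.

[9] P. Vernimmen, F. Glineur, B. Goujaud, A. B. Taylor. Limited-memory first-order methods: identification, reconstruction, H-duality and application to optimized methods. arXiv:2611.21611.

[10] W. Su, S. Boyd, E. Candès. A differential equation for modeling Nesterov's accelerated gradient method. JMLR, 2016.

[11] J. J. Suh, G. Roh, E. K. Ryu. Continuous-time analysis of accelerated gradient methods via conservation laws in dilated coordinate systems. ICML, 2022.

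[12] L. Onsager, S. Machlup. Fluctuations and irreversible processes. Phys. Rev., 1953.

[13] R. Kubo. The fluctuation-dissipation theorem. Rep. Prog. Phys., 1966.

[14] R. Zwanzig. Nonlinear generalized Langevin equations. J. Stat. Phys., 1973.

[15] G. E. Crooks. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. Phys. Rev. E, 1999.

[16] M. V. Solodov, B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal., 1999.

[17] Y. Cao, J. Lu, L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. Arch. Ration. Mech. Anal., 2023.

[18] J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.

[19] B. Li, J. Lu. Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics. arXiv:2605.25083.

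[20] B. Li, J. Lu. Space-time HWI inequalities and the Wasserstein current for kinetic equations. arXiv:2611.04831.

[21] A. Borkowski, N. Nüsken. The Fenchel game of underdamped Langevin dynamics: insights into accelerated convergence. arXiv:2609.07812.

[22] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. Probab. Theory Related Fields, 1997.

[23] J. M. Altschuler, S. Chewi, M. S. Zhang. Shifted composition IV. Preprint, 2025.

[24] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, M. S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.

[25] L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math., 1975.

## A Omitted proofs in Section 2

For a noisy run from $x$ to $y$, define
$$w_{-1}=x-\tfrac12g_0,\qquad w_k=x_k-g_k\ \ (0\le k<N),\qquad w_N=y-\tfrac12g_N,$$
$$\Phi_{-1}=f(x),\qquad\Phi_k=\varphi(w_k)\ \ (0\le k<N),\qquad\Phi_N=f(y).$$
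Write $(\Delta w)_k=w_k-w_{k-1}$ for $0\le k\le N$. Since $f^*=\varphi^*+\frac12\|\cdot\|^2$, the definitions of the run and of its gaps become
$$\Delta w=-\hat Hg+\xi,\qquad\varepsilon_k=\Phi_k+\varphi^*(g_k)-\langle g_k,w_k\rangle .\tag{3}$$
Conversely, any $g$ and any $w_0,\dots,w_{N-1}$ determine a unique run from $x$ to $y$.

### A.1 Proof of Theorem 1

Set $g'_k=g_{N-k}$ and $w'_k=w_{N-1-k}$. This defines a noisy run of $H^A$ from $y$ to $x$, and the map between runs is a bijection. Let $J$ reverse the order of a tuple. Then $\widehat{H^A}=J\hat H^\intercal J$, and the reversed run has displacement
$$\xi'=J(-\Delta w+\hat H^\intercal g)=J(Cg-\xi).$$
Thus $\xi=C\eta$ if and only if $\xi'=(JCJ)J(g-\eta)$. The two quadratic costs are finite together, and their difference is
$$\tfrac12\langle\eta,C\eta\rangle-\tfrac12\langle g-\eta,C(g-\eta)\rangle=\langle g,\xi\rangle-\langle g,\hat Hg\rangle=\langle g,\Delta w\rangle .$$

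By (3), the reversed gaps are $\varepsilon'_{N-k}=\Phi_{k-1}+\varphi^*(g_k)-\langle g_k,w_{k-1}\rangle$. The two sums of gaps are also finite together, and
$$\sum_k\varepsilon_k-\sum_k\varepsilon_k'=f(y)-f(x)-\langle g,\Delta w\rangle .$$
The total costs therefore differ by $f(y)-f(x)$. Take infima and apply Lemma 1. ∎

### A.2 Proof of Theorem 2

**Reformulating (C1).** Take $\xi=0$, and read $\Phi_k$ as $f(x_k)-\frac12\|g_k\|^2$ for $0\le k<N$. Expanding gives
$$[\![x_{k-1},x_k]\!]=\Phi_k-\Phi_{k-1}+\langle g_k,w_{k-1}-w_k\rangle,\qquad[\![x_\star,x_k]\!]=\Phi_k-f_\star+\langle g_k,x_\star-w_k\rangle .$$
With $q_k=w_k-x_\star$, condition (C1) therefore says
$$\sum_{k=0}^N\langle g_k,u_kq_k-u_{k-1}q_{k-1}\rangle\le\tfrac12\|q_{-1}+\tfrac12g_0\|^2\qquad\text{whenever }\Delta q=-\hat Hg.\tag{4}$$

**Summing the convexity inequalities.** Fix $z$, $\kappa>0$ and a run of finite cost from $x$ to $y$, with $\xi=C\eta$. Let $M=\kappa u_N$ and $\lambda_k=u_k/(u_k+M)$. These weights increase from $\lambda_{-1}=0$ to $\lambda_N=1/(1+\kappa)$.

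Use (3) for $\Phi_k$, the Fenchel–Young inequality $\Phi_{k-1}\ge\langle g_k,w_{k-1}\rangle-\varphi^*(g_k)$ for $k\ge1$, and $-\varphi^*(g_k)\le\varphi(z^+)-\langle g_k,z^+\rangle$. Summing $\lambda_k\Phi_k-\lambda_{k-1}\Phi_{k-1}$ gives
$$\lambda_N\big(f(y)-\varphi(z^+)\big)\le\sum_k\varepsilon_k+S,\qquad S=\langle g,\Delta p\rangle+\langle g_0,p_{-1}\rangle .$$
Here $p_k=\lambda_k(w_k-z^+)$ for $k\ge0$. The vector $p_{-1}$ is arbitrary, since $S$ does not depend on it.

**Splitting the run.** Define
$$q_k=w_k-z^+-p_k\ \ (k\ge-1),\qquad m=\hat H^{-1}(\xi-\Delta p),\qquad\tilde g=g-m .$$
Then $\Delta q=-\hat H\tilde g$, and $Mp_k=u_kq_k$ for $k\ge0$. Applying (4) to $(\tilde g,q)$ yields
$$S\le\langle m,\Delta p\rangle+\langle m_0,p_{-1}\rangle+\frac1{2M}\|x-z^+-b\|^2,\qquad b:=p_{-1}+\tfrac12m_0 .$$
Since $C\succeq0$,
$$\langle m,\Delta p\rangle=\langle m,C\eta\rangle-\tfrac12\langle m,Cm\rangle\le\tfrac12\langle\eta,C\eta\rangle .$$
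Also $\langle m_0,p_{-1}\rangle\le\frac12\|b\|^2$. Because $b=2p_{-1}+\xi_0-p_0$, we can choose $p_{-1}$ so that $b=(x-z^+)/(M+1)$. We obtain
$$\frac{f(y)-\varphi(z^+)}{1+\kappa}\le\text{cost}+\frac{\|x-z^+\|^2}{2(M+1)} .$$

Finally, $M+1=\kappa(u_N-1)+(1+\kappa)$, so Cauchy–Schwarz gives
$$\frac{\|x-z^+\|^2}{M+1}\le\frac{\|x-z\|^2}{\kappa(u_N-1)}+\frac{\|z-z^+\|^2}{1+\kappa}.$$
Since $f(z)=\varphi(z^+)+\frac12\|z-z^+\|^2$, this proves (R1). ∎

### A.3 Positivity in Examples 1 and 2

Let $m_k=\sum_{i<k}\hat H_{k,i}g_i$. Then $m_0=0$ and
$$2m_{k+1}=(\beta_k+\gamma_k)(m_k+2g_k)+(\beta_k-\gamma_k)m_k .$$
Completing squares gives
$$4\langle g,\hat Hg\rangle\ge2\|g_0\|^2+\sum_{0<k<N}\big(\|m_k+2g_k\|^2-\|m_k\|^2\big)-2\|m_N\|^2 .\tag{5}$$
Suppose that $|\beta_0+\gamma_0|\le1$ and that $e_1,\dots,e_N\in(0,1]$, with $e_N=1$, satisfy
$$(1+e_{k+1})\big[(\beta_k+\gamma_k)^2+(\beta_k-\gamma_k)^2/e_k\big]\le4\qquad(0<k<N).$$
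Then $(1+e_1)\|m_1\|^2\le2\|g_0\|^2$, and Cauchy–Schwarz gives
$$(1+e_{k+1})\|m_{k+1}\|^2-(1+e_k)\|m_k\|^2\le\|m_k+2g_k\|^2-\|m_k\|^2 .$$
Summing shows that the right side of (5) is nonnegative.

For Example 1, take $e_k=1$. For OGM, take $e_k=1/(2\theta_k-1)$ for $k<N$. The bracket then equals $2\theta_k(2\theta_k-1)/\theta_{k+1}^2$. The required bound follows from $\theta_k\le\theta_{k+1}$ when $k<N-1$, and from $\theta_N^2\ge2\theta_{N-1}^2$ when $k=N-1$. ∎

## B Proof of Theorem 3

An orthonormal basis of the reproducing kernel space of $H$ gives $H(t,s)=\sum_ib_i(t)b_i(s)$, with each $b_i$ bounded and continuous. We may take $\xi=\sum_ib_iZ_i(0)$ with independent standard Gaussian vectors $Z_i(0)$.

If the sum is finite, (1) is equivalent to the system
$$\dot X=\sum_ib_i(t)Z_i,\qquad\dot Z_i=-b_i(t)\nabla f(X).$$
Its vector field is Lipschitz and divergence-free, and it conserves $f(X)+\frac12\sum_i\|Z_i\|^2$. It therefore preserves the product of $\pi$ and the Gaussian law. The path $(X(T-t),-Z(T-t))$ starts from this product law and solves the same system with coefficients $b_i(T-t)$. These coefficients generate $H^A$, which proves the reversal claim for finite sums.

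In general, truncate the sum. The truncated kernels converge boundedly and pointwise, and the truncated noises converge in $L^2(dt\otimes\mathbb P)$. By Grönwall's inequality, the solutions converge uniformly in probability. The claim passes to the limit, and in particular
$$\pi(dx)P_H(x,dy)=\pi(dy)P_{H^A}(y,dx).$$

Let $\Lambda$ couple $\mu$ and $\mu'$, and let $\Lambda'$ be $\Lambda$ with its coordinates exchanged. Applying the chain rule to $\mathrm{KL}(\Lambda\,|\,\pi\otimes P_H)$ in both orders gives
$$F(\mu)+\mathrm{KL}(\Lambda\,|\,\mu\otimes P_H)=F(\mu')+\mathrm{KL}(\Lambda'\,|\,\mu'\otimes P_{H^A}).$$
Taking infima gives the hypothesis of Lemma 1, and hence the equivalence. Both samplers preserve $\mathcal X$, by data processing and Grönwall's inequality. The bound on $F(\mu P_H)$ is Lemma 1(1).

For the Fisher bound, let $\rho=\mu P_{H^A}$ and $\nu_\epsilon=(\mathrm{id}-\epsilon\zeta)_\#\rho$ with $\zeta\in C_c^\infty$. Then $W_2(\rho,\nu_\epsilon)\le\epsilon\|\zeta\|_{L^2(\rho)}$, and a change of variables gives
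$$F(\rho)-F(\nu_\epsilon)=\epsilon\int(\langle\nabla f,\zeta\rangle-\operatorname{div}\zeta)\,d\rho+O(\epsilon^2).$$
By Lemma 1(2), the integral is at most $\sqrt{2\tau\Delta}\,\|\zeta\|_{L^2(\rho)}$, where $\Delta=F(\mu)-F(\rho)$. Hence $\mathrm{FI}(\rho\,|\,\pi)\le2\tau\Delta$. ∎

## C Proof of Theorem 4

Set $M=\kappa u(T)$ and $\lambda=u/(u+M)$, so that $\lambda(T)=1/(1+\kappa)$.

### C.1 A scalar inequality

For $\omega\in\{u,\lambda\}$ and a scalar function $r\in H^1(0,T)$, define
$$I_\omega(r)=\frac{\omega'(T)^2r(T)^2}{2\omega(T)}+\int_0^T\big(\tfrac32\omega'r'^2+\omega''rr'\big)dt .$$
Since $\omega(0)=\omega'(0)=0$, integration by parts gives, for $r\in C^2$,
$$I_\omega(r)=\frac{(\omega r)'(T)^2}{2\omega(T)}-\int_0^Tr''(\omega r)'\,dt.\tag{6}$$

**Lemma 2.** *We have $\gamma\lambda(1-\lambda)\ge\frac32\lambda'$ and $\int_0^T\gamma\,dt=\infty$. For every $r\in H^1(0,T)$, with $p=\lambda r$ and $q=(1-\lambda)r$,*
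$$I_\lambda(r)-\int_0^T\gamma p'q'\,dt\le\frac{r(0)^2}{2M}.$$

*Proof.* Consider the quadratic form
$$Q(q)=\tfrac12q(0)^2+\int_0^T\gamma q'(uq)'\,dt-I_u(q).$$
Its coefficients are bounded, so it is continuous on $H^1$. Let $q\in C^2$ satisfy $q'(0)=0$ and $(uq)'(T)=0$. The function $g=-q''-\gamma q'$ is continuous and satisfies $q'(t)=-\int_0^tH(t,s)g(s)\,ds$. By (C3) and (6), $Q(q)\ge0$. Such functions are dense in $H^1$, so $Q\ge0$ everywhere.

Test $Q$ on $n^{-1}\chi(t)\sin(nt)$ with $\chi\in C_c^\infty(0,T)$, and let $n\to\infty$. The coefficient of $q'^2$ must be nonnegative, that is, $\gamma u\ge\frac32u'$. This gives the first two assertions.

For $r\in C^2$, use $r=p+q$, $uq=Mp$, $p'(0)=0$ and $1/\lambda-1=M/u$ in (6):
$$I_\lambda(r)=\frac{Mp'(T)^2}{2u(T)}-\int_0^Tq''p'\,dt=\frac{I_u(q)}M .$$
By density, $I_\lambda(r)=I_u(q)/M$ on $H^1$. The expression in the lemma therefore equals $(\frac12r(0)^2-Q(q))/M$. ∎

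### C.2 Reductions

It suffices to prove (2) under three additional assumptions.

- $\log h\in C_c^\infty$. General $h$ follows by approximation that is bounded above and below and converges $(\pi+\mu P_H)$-almost everywhere.
- $f$ is smooth, with bounded derivatives of every order at least two. Gaussian mollification preserves convexity and approximates $f$ and $\nabla f$ uniformly. By Grönwall's inequality, $P_Hh$ then converges uniformly.
- $d\mu/d\pi$ is a positive constant plus a nonnegative $C_c^\infty$ function. Such laws are dense in $\mathcal P_2$, and both sides of (2) are $W_2$-continuous in $\mu$.

### C.3 The interpolating flow

Fix $\delta\in(0,T)$. Let $\Pi=\pi\otimes\mathcal N(0,I)$, $\mathcal T=v\cdot\nabla_x-\nabla f\cdot\nabla_v$ and $\mathcal O=\Delta_v-v\cdot\nabla_v$. On $[\delta,T]$, solve
$$\partial_th_t=-\mathcal Th_t-\gamma\mathcal Oh_t,\quad h_T(x,v)=h(x);\qquad\partial_tk_t=-\mathcal Tk_t+\gamma\mathcal Ok_t,\quad k_\delta=\frac{d\mu/d\pi}{h_\delta}.$$
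Both are Kolmogorov equations for diffusions with additive noise, whose drifts have bounded derivatives of all positive orders. Hence $h_t$ and $k_t$ are bounded above and below by positive constants, and each of their spatial derivatives is bounded uniformly in $t$.

We will need the pointwise limit
$$h_\delta(x,v)\to P_Hh(x)\qquad\text{as }\delta\downarrow0.\tag{7}$$
To see it, note that the dynamics started from $(x,v)$ at time $\delta$ satisfies
$$\dot X(t)=\xi(t)+H(t,\delta)(v-\xi(\delta))-\int_\delta^tH(t,s)\nabla f(X(s))\,ds .$$
Lemma 2 gives $H(t,\delta)\to0$. Comparison with (1) by Grönwall's inequality proves (7).

Put $m_t=h_tk_t\Pi$, $\alpha=\nabla_v\log h_t$, $\beta=\nabla_v\log k_t$ and $\sigma=\alpha+\beta$. Then $m_\delta=\mu\otimes\mathcal N(0,I)$, and the density of $m_t$ solves
$$\partial_tm+\mathcal Tm+\nabla_v\cdot\big(\gamma(\alpha-\beta)m\big)=0 .$$
So $m_t$ is the law of $(X,V)$ under the Lipschitz flow
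$$\dot X=V,\qquad\dot V=-\nabla f(X)+G,\qquad G:=\gamma(\alpha-\beta).\tag{8}$$

In the rest of this appendix, $\mathbb E$ and the norms $\|\alpha\|,\|\beta\|,\|\sigma\|$ refer to $m_t$ and $L^2(m_t)$. Gaussian integration by parts gives
$$\mathbb E[\mathcal Oh_t/h_t]=\mathbb E[\mathcal Ok_t/k_t]=-\mathbb E\langle\alpha,\beta\rangle,\qquad\mathbb E[\sigma\,|\,X]=\mathbb E[V\,|\,X].$$
Differentiating along (8), we find
$$\frac d{dt}\mathbb E\log h_t=\gamma\|\alpha\|^2,\qquad\frac d{dt}\mathbb E\log k_t=-\gamma\|\beta\|^2.\tag{9}$$

Let $\rho_t$ be the position marginal of $m_t$, and let $K=\mathbb E\,\mathrm{KL}(\mathrm{Law}(V|X)\,|\,\mathcal N(0,I))$. Define
$$\mathcal E=\mathrm{KL}(m_t\,|\,\Pi)-F(\nu)=F(\rho_t)+K-F(\nu).$$
By (9), $\mathcal E'=\mathbb E\langle\sigma,G\rangle$. The Gaussian log-Sobolev inequality [25] and the maximum-entropy property of Gaussians give
$$2K\le\|\sigma\|^2,\qquad2K\ge\mathbb E\big\|\mathbb E[V|X]\big\|^2,\qquad2K\ge\mathbb E\big[\|V\|^2-d-\log\det\Theta\big],\tag{10}$$
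where $\Theta=\mathrm{Cov}(V|X)$. The eigenvalues of $\Theta$ are bounded above and away from zero, because $h_tk_t$ is.

### C.4 Second derivative of the distance

We use the theorems of Brenier and McCann [5, Chapters 2 and 4]. The optimal coupling of $\rho_t$ and $\nu$ is $(X,\nabla\psi(X))$ for a convex function $\psi$. Its Alexandrov Hessian satisfies $\rho_t=(\nu\circ\nabla\psi)\det\nabla^2\psi$ almost everywhere, and its distributional Hessian dominates $\nabla^2\psi\,dx$. Define
$$R=X-\nabla\psi(X),\qquad r(t)=W_2(\rho_t,\nu),\qquad y=\tfrac12r^2,\qquad\ell(t)=\mathbb E\langle R,V\rangle .$$

The next inequality is a form of those in [18, 20]. We include a proof because we need its exact constant for the flow (8).

**Lemma 3.** *For every $t\in[\delta,T]$, with one-sided limits at the endpoints,*
$$\limsup_{s\to0}\frac{2}{s^2}\big(y(t+s)-y(t)-s\ell(t)\big)\le3K-\mathcal E+\mathbb E\langle R,G\rangle .$$

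*Proof.* We first construct a flow that preserves $m=m_t$. Take smooth compactly supported cutoffs $\chi_1,\chi_2$ with values in $[0,1]$ and $\chi_2\not\equiv0$. Set $\chi=\chi_1(x)\chi_2(v)$ and
$$j(x)=\frac{\mathbb E[\chi_2V\,|\,X=x]}{\mathbb E[\chi_2\,|\,X=x]},\qquad\mathbf a=\chi\,(v-j(x)).$$
Then $\mathbb E[\mathbf a\,|\,X]=0$, so $\nabla_x\cdot(m\mathbf a)$ has zero integral in $v$ for every $x$. The Poincaré lemma with compact supports, with $x$ as a parameter, provides $\mathbf b\in C_c^\infty$ such that
$$\nabla_x\cdot(m\mathbf a)+\nabla_v\cdot(m\mathbf b)=0.\tag{11}$$
The flow of $(\mathbf a,\mathbf b)$ therefore preserves $m$.

Starting from $(X,V)\sim m$, follow this flow for time $-s$, and then follow (8) from time $t$ to $t+s$. The final position $Y_s$ has law $\rho_{t+s}$. With $D\mathbf a=(\mathbf a\cdot\nabla_x+\mathbf b\cdot\nabla_v)\mathbf a$, Taylor expansion in $L^2$ gives
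$$Y_s=X+s(V-\mathbf a)+\tfrac{s^2}2\big(D\mathbf a-2\mathbf b-\nabla f+G\big)+o(s^2).$$
Couple $Y_s$ with $\nabla\psi(X)$. Since $\mathbb E\langle R,\mathbf a\rangle=0$, the limit superior in the lemma is at most
$$\mathbb E\|V-\mathbf a\|^2+\mathbb E\langle R,D\mathbf a-2\mathbf b\rangle+\mathbb E\langle R,G-\nabla f\rangle.\tag{12}$$

Multiply (11) by $\mathbf a$ and by $v$, and integrate in $v$. This gives $\int(D\mathbf a-2\mathbf b)\,m\,dv=-\operatorname{div}(\rho_t\Sigma)$, where
$$\Sigma=\mathbb E[2\mathbf aV^\intercal-\mathbf a\mathbf a^\intercal\,|\,X]=\mathbb E\big[(2\chi-\chi^2)(V-j)(V-j)^\intercal\,\big|\,X\big]\succeq0 .$$
The field $\rho_t\Sigma$ is smooth and compactly supported. Integrating by parts and dropping the singular part of the Hessian of $\psi$, we get
$$\mathbb E\langle R,D\mathbf a-2\mathbf b\rangle\le\mathbb E\operatorname{tr}\Sigma-\mathbb E\operatorname{tr}(\Sigma\nabla^2\psi).$$
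Moreover, $\mathbb E\|V-\mathbf a\|^2+\mathbb E\operatorname{tr}\Sigma=\mathbb E\|V\|^2$.

Let the cutoffs increase to $1$, so that $\Sigma\to\Theta$ pointwise. By Fatou's lemma and (12), the limit superior is at most
$$\mathbb E\|V\|^2-\mathbb E\operatorname{tr}(\Theta\nabla^2\psi)+\mathbb E\langle R,G-\nabla f\rangle .$$
Now use
$$\operatorname{tr}(\Theta\nabla^2\psi)\ge d+\log\det\Theta+\log\det\nabla^2\psi,\qquad\mathbb E\log\det\nabla^2\psi=\int\rho_t\log\rho_t-\int\nu\log\nu .$$
Convexity gives $-\mathbb E\langle R,\nabla f\rangle\le\int f\,d\nu-\int f\,d\rho_t$. With the last inequality of (10), the bound becomes $2K-F(\rho_t)+F(\nu)+\mathbb E\langle R,G\rangle$, which is the claim. ∎

### C.5 Completing the proof

The functions $r$ and $y$ are Lipschitz, by (8). The bound in Lemma 3 is bounded above on $[\delta,T]$. By Schwarz's criterion for symmetric second derivatives, $y$ is semiconcave. Thus the singular part of its second derivative is nonpositive. At almost every $t$, its pointwise second derivative $y''$ obeys the bound in Lemma 3, and
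$$rr'=y'=\ell=\mathbb E\langle R,\sigma\rangle .$$
It follows that $|r'|\le\|\sigma\|$ almost everywhere, since $r'=0$ at points of differentiability where $r=0$. At the endpoints, Lemma 3 gives $y'(\delta+)\le\ell(\delta)=0$ and $y'(T-)\ge\ell(T)$.

Since $G=\gamma(2\alpha-\sigma)$, at almost every $t$ we have
$$\begin{aligned}(\lambda\mathcal E)'+\lambda'y''&\le3\lambda'K+\gamma\,\mathbb E\langle\lambda\sigma+\lambda'R,\,2\alpha-\sigma\rangle\\&\le\gamma\|\alpha\|^2-\big(\gamma\lambda(1-\lambda)-\tfrac32\lambda'\big)\|\sigma\|^2-\gamma\lambda'(1-2\lambda)rr'+\gamma\lambda'^2r^2\\&\le\gamma\|\alpha\|^2+\tfrac32\lambda'r'^2-\gamma p'q',\end{aligned}$$
where $p=\lambda r$ and $q=(1-\lambda)r$. The second line uses Young's inequality and $2K\le\|\sigma\|^2$. The third uses Lemma 2 and $|r'|\le\|\sigma\|$.

Integrate over $[\delta,T]$. Semiconcavity and $\lambda'\ge0$ give
$$\int_\delta^T\lambda'y''\,dt\ge\lambda'(T)\ell(T)-\int_\delta^T\lambda''rr'\,dt .$$
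By (10), $|\ell|\le r\sqrt{2K}$, so $\lambda K+\lambda'\ell\ge-\lambda'^2r^2/(2\lambda)$ at time $T$.

Extend $r$ to $[0,\delta]$ by the constant $W_2(\mu,\nu)$. On that interval, $r'=0$ and $-\gamma p'q'=\gamma\lambda'^2r^2\ge0$. We may therefore extend the integrals involving $r$ to $[0,T]$ and apply Lemma 2:
$$\lambda(T)\big(F(\rho_T)-F(\nu)\big)\le\lambda(\delta)\big(F(\mu)-F(\nu)\big)+\int_\delta^T\gamma\|\alpha\|^2dt+\frac{W_2^2(\mu,\nu)}{2M}.$$

By (9), the integral equals $\int\log h\,d\rho_T-\int\log h_\delta\,dm_\delta$. The Gibbs variational principle gives
$$\int\log h\,d\rho_T-\frac{F(\rho_T)}{1+\kappa}\le\log\|h\|_{L^{1+\kappa}(\pi)} .$$
Letting $\delta\downarrow0$ and using (7) proves (2).

To obtain (R1), let $\Lambda$ couple $\mu$ and $\mu'$. The Gibbs principle, applied conditionally on the first coordinate, gives
$$\int\log h\,d\mu'\le\mathrm{KL}(\Lambda\,|\,\mu\otimes P_H)+\int\log P_Hh\,d\mu .$$
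Take $h=e^{\phi/(1+\kappa)}$ with $\phi$ bounded, insert (2), and multiply by $1+\kappa$. The supremum over $\phi$ yields
$$F(\mu')-F(\nu)\le(1+\kappa)\,c_H(\mu,\mu')+\Big(1+\frac1\kappa\Big)\frac{W_2^2(\mu,\nu)}{2u(T)}.\tag{13}$$
This holds for every $\mu\in\mathcal P_2$, including those with $F(\mu)=\infty$. ∎

## D Omitted proofs in Section 4

**Proof of Theorem 5.** The upper bound follows from Theorems 3 and 4 with $\gamma=3/t$ and $u=t^2/4$. For this pair, the form in Lemma 2 is $Q(q)=\frac12q(0)^2-\frac12q(T)^2+\int_0^Tqq'\,dt=0$.

For the lower bounds, fix a kernel $H$ of positive type. Set
$$A(t)=\int_0^t\int_0^{t'}H(t',s)\,ds\,dt',$$
and take $a>\max_tA(t)$. In dimension one, let $f$ equal $nx^2/2$ for $|x|\le1$ and $n(|x|-\frac12)$ otherwise, plus a normalizing constant. Start from $\mu=\mathcal N(na,1)$, so that $F(\mu)=(1+o(1))n^2a$ as $n\to\infty$.

With probability tending to one, the path $X(0)-nA(t)+\int_0^t\xi$ stays above $1$ and hence solves (1). Test the definition of FI with cutoffs of a constant field:
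$$\mathrm{FI}(\mu P_H\,|\,\pi)\ge\big(\mathbb Ef'(X(T))\big)^2=(1-o(1))n^2 .$$
Any valid ratio $\mathrm{FI}/F(\mu)$ is therefore at least $1/a$. For (Langevin-G), $\max A=T^2/8$. If $H(t,t)\le1$, then $|H|\le1$ and $\max A\le T^2/2$. Letting $a\downarrow\max A$ proves both claims. ∎

**Constant friction.** Take $\pi=\mathcal N(0,1/L)$ and $\mu=\mathcal N(1,1/L)$. Choose $L$ so that the oscillation $\cos(t\sqrt{L-\gamma^2/4})$ completes a whole number of periods on $[0,T]$. The output law is then $\mathcal N(e^{-\gamma T/2},1/L)$. Thus $\mathrm{FI}/F(\mu)=2Le^{-\gamma T}$, which is unbounded as $L\to\infty$.

**Proof of Corollary 2.** For item 1, apply (13) with horizon $T/2$, $\mu'=\mu P_H$, $\nu=\pi$ and $\kappa\to\infty$. The first phase ends with $F\le8W_2^2(\mu,\pi)/T^2$. Theorem 5 with horizon $T/2$ multiplies this by $32/T^2$.

For item 2, apply (2) with $\mu=\delta_x$, $\nu=\pi$ and $\kappa=1/(p-1)$. By $L^p$ duality, $\delta_xP_H$ has a density $\varrho$ with respect to $\pi$, and
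$$\log\|\varrho\|_{L^p(\pi)}\le\frac{2(p-1)}{T^2}W_2^2(\delta_x,\pi).$$
Finally, $\mathsf R_p=\frac p{p-1}\log\|\varrho\|_{L^p(\pi)}$. ∎

## E Limitations

The equivalences in Theorems 1 and 3 concern robust rates. We do not claim that noiseless rates are always equal. Positive type is essential to our argument and excludes, for example, gradient descent with a step longer than $2$, so Theorem 2 does not cover every matrix allowed in [1]. Theorem 4 is proved only for friction kernels. The sampling results are in continuous time, and we make no claim about the gradient complexity of their discretizations.
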